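\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\cT}{\mathcal T}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Recovering jumps with best entropy estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
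\maketitle

\begin{abstract}\noindent
Dirichlet showed in 1829 that the Fourier series of a piecewise monotone function converges at a jump to the midpoint. Wilbraham and Gibbs later found that the partial sums overshoot there. A partial sum minimizes the energy subject to moment constraints, and replacing the energy by a convex entropy $f$ gives the nonlinear best entropy estimates. In 1991, Borwein and Lewis proved convergence of such estimates in the mean and, for sufficiently smooth data, uniformly. In this paper, we determine their behaviour at a jump, for a general entropy and for both trigonometric and algebraic moments, provided the data stay away from the boundary of the domain of $f$. At a jump from $a$ to $b$, the estimates converge to the point at which $f'$ equals $(f(b)-f(a))/(b-a)$. Near the jump they converge to a universal profile, which always overshoots. On the circle, we also show that the Dini--Lipschitz condition is the exact threshold for uniform convergence, whatever the entropy.
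\end{abstract}

\section{Introduction}

Throughout the paper,
\begin{equation}
\boxed{\ f\colon\RR\to\left]-\infty,+\infty\right]\text{ is convex and lower semicontinuous, with }U:=\operatorname{int}\dom f\neq\varnothing.\ }
\end{equation}
We call $f$ the \emph{entropy} and impose two conditions on it:
\begin{itemize}
\item[\bf E1] $f$ is differentiable on $U$, and $f'$ is bi-Lipschitz on each compact subinterval of $U$;
\item[\bf E2] the domain $U^*$ of the Fenchel conjugate $f^*$ is open.
\end{itemize}
These hold for the energy and for the Boltzmann--Shannon, Fermi--Dirac and Burg entropies. Since $f$ is strictly convex on its domain, $\varphi:=(f^*)'$ exists on $U^*$; see \cite[Theorem~26.3]{Roc70}. It is continuous and nondecreasing, and it inverts $f'$ on $f'(U)$. Concerning the function to be recovered, we suppose that
\begin{equation}\label{e:data}
\boxed{\ \rho\text{ is measurable and $2\pi$-periodic, with values in a compact subinterval of }U.\ }
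\end{equation}
Let $\cT_n$ be the space of real trigonometric polynomials of degree at most $n$, let $\int_\TT$ denote integration over a period, and let the weight $w$ be either $1$ or $|\sin|$. The $n$th \emph{best entropy estimate} $\rho_n$ of $\rho$ is the solution of
\begin{equation}\label{e:primal}
\text{minimize }\int_\TT f(h)\,w\quad\text{over }h\in L^1(w)\quad\text{subject to}\quad(\forall u\in\cT_n)\ \int_\TT(h-\rho)\,u\,w=0.
\end{equation}
The weight $1$ gives trigonometric moments. The weight $|\sin|$ gives algebraic moments on an interval (Corollary~\ref{c:alg}).

If $f$ is the energy and $w=1$, then $\rho_n$ is the $n$th partial sum of the Fourier series. Its behaviour at a point is described by the tests of Dirichlet--Jordan, Dini and Dini--Lipschitz \cite[Chapter~II]{Zyg}, and by Waterman's theorem on harmonic variation \cite{Wat72}. For other entropies, $\rho_n$ depends nonlinearly on $\rho$. Borwein and Lewis developed the duality theory \cite{BLdual} and proved convergence in $L^1$ \cite{BLbest}. Uniform convergence was obtained in \cite{BLmom}, \cite{BS91} and \cite{BH94}. Those arguments compare integral and uniform norms of polynomials. On the circle this costs a factor $\sqrt n$, so they require the best uniform approximation of $f'\circ\rho$ to have error $o(n^{-1/2})$, which excludes jumps.

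The Burg entropy is special, because on the circle its estimates are reciprocals of squared moduli of orthogonal polynomials. Their asymptotics are known under a logarithmic continuity condition \cite[Chapter~XII]{Sze} and, for piecewise regular weights, through Riemann--Hilbert analysis \cite{DIK}, \cite{FMS}. The logarithmic mean is known to govern Christoffel functions at a jump \cite{FMS}, \cite{NT}. For other entropies, discontinuous data have been explored numerically; see, e.g., \cite{BB10} and \cite{BP14}. In the last section of \cite{BDL}, Bauschke, Dao and Lindstrom reconstruct a step function with a Bregman--Moreau envelope as the entropy, and they observe that the result depends visibly on this choice. One would like to know what the estimates do at a jump, and whether some entropy removes the Gibbs phenomenon.

{\it Our aim is to answer these two questions for every entropy satisfying {\bf E1} and {\bf E2}.}
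For distinct $a,b\in U$, define the \emph{Lagrange mean} $M_f(a,b)$ by
\begin{equation}
f'\big(M_f(a,b)\big)=\frac{f(b)-f(a)}{b-a},
\end{equation}
and set $M_f(a,a):=a$. In terms of the Bregman distance $D_f(\xi,\eta)=f(\xi)-f(\eta)-f'(\eta)(\xi-\eta)$, it is the point $m$ between $a$ and $b$ with $D_f(a,m)=D_f(b,m)$. Suppose that $w(t)>0$ and that $\rho$ satisfies one of the classical tests above at $t$. Away from $t$ we require only \eqref{e:data}. We prove that
\begin{equation}
\rho_n(t)\to M_f\big(\rho(t-),\rho(t+)\big).
\end{equation}
We also prove that $\rho_n(t+\cdot/n)$ converges to a profile that depends only on $f$ and the two one-sided limits. At every jump this profile overshoots on both sides.

The main tool is an almost conservation law. Since $\cT_n$ is invariant under differentiation, the constraint in \eqref{e:primal} can be tested against the derivative of the dual solution, as in Pohozaev's identity. Combined with the Cauchy--Riemann equations, this shows that a Poisson average of the error hardly changes between the scales $1$ and $1/n$. The jump need not be small.

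The material is arranged in four further sections. Section~\ref{s:basic} treats duality and the limiting profile. Section~\ref{s:asym} contains the conservation law and the main result (Theorem~\ref{t:main}). In Section~\ref{s:unif} we replace the factor $\sqrt n$ by $\ln n$ (Theorem~\ref{t:leb}) and find the exact threshold for uniform convergence (Theorem~\ref{t:sharp}). Section~\ref{s:ex} gives examples and shows that every smooth nonquadratic entropy overshoots, at some jump, by more than Fourier sums do (Theorem~\ref{t:gibbs}).

\section{Basic properties}\label{s:basic}

Let $A\in U$ be a lower bound for $\rho$. Replacing $f$ by $D_f(\cdot+A,A)$ and $\rho$ by $\rho-A$ replaces $\rho_n$ by $\rho_n-A$. When estimating $\rho_n$ in Sections~\ref{s:basic} and~\ref{s:asym}, we therefore normalize:
\begin{equation}
f(0)=f'(0)=0,\qquad 0\le\rho\le B\in U,\qquad g:=f'\circ\rho,\qquad 0\le g\le\beta:=f'(B).
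\end{equation}
The letters $c$ and $C$ denote positive constants that are independent of $n$ and may change from line to line. We write $\hat h(\xi)=\int_\RR h(x)e^{-i\xi x}\,dx$ and call the support of $\hat h$ the spectrum of $h$. We fix a real even Schwartz function $\psi$ with spectrum in $\left]-2,2\right[$ and with $\hat\psi=1$ near $[-1,1]$, and we set $\psi_\delta:=\psi(\cdot/\delta)/\delta$.

Four classical results will be needed.

\begin{fact}\label{f:cl}\leavevmode
\begin{enumerate}
\item {\rm(Bernstein; see \cite[Chapter~4]{DL}.)} If $u\in\cT_n$ and $q\in\{1,\infty\}$, then $\|u'\|_q\le n\|u\|_q$.
\item {\rm(Jackson, Stechkin; see \cite[Chapter~7]{DL}.)} If a continuous periodic function $h$ has modulus of continuity $\omega$, then its best uniform approximation $v\in\cT_n$ satisfies $\|h-v\|_\infty+\|v'\|_\infty/n\le C\omega(1/n)$.
\item {\rm(Chebyshev; see \cite[Section~2.17]{HLP}.)} If $\mu$ is a measure of mass at most $1$ and $u,v\ge0$ are similarly ordered, then $\int uv\,d\mu\ge\int u\,d\mu\int v\,d\mu$.
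\item {\rm(Landau; see \cite[Chapter~II, \S5]{Wid}.)} If the Laplace transform of a nonnegative function on $\left]0,\infty\right[$ has a finite abscissa of convergence, then that abscissa is a singular point of the transform.
\end{enumerate}
\end{fact}

The next two lemmas contain what we need to know about $\varphi$.

\begin{lemma}\label{l:pt}
Let $u\in U^*$, let $v,\tilde v\in[0,\beta]$, and set $e:=(u-v)(\varphi(u)-\varphi(v))\ge0$. With constants depending only on $f$ and $\beta$, we have:
\begin{enumerate}
\item $|u-v|+|\varphi(u)-\varphi(v)|\le C(e+\sqrt e)$.
\item $(u-\tilde v)(\varphi(u)-\varphi(v))\ge ce-C|v-\tilde v|$.
\item $u(\varphi(u)-\varphi(v))\ge c\,u\varphi(u)-C$.
\item $0\le f^*(u)\le u\varphi(u)$ and $|u|+|\varphi(u)|\le C(1+u\varphi(u))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\delta>0$ with $\Lambda:=[-\delta,\beta+\delta]\subseteq f'(U)$. If $u\in\Lambda$, then (i)--(iii) hold because $\varphi$ is bounded and bi-Lipschitz on $\Lambda$. If $u\notin\Lambda$, then for all $v\in[0,\beta]$ the numbers $u-v$ and $\varphi(u)-\varphi(v)$ have the sign of $u$ and modulus at least $c$. Changing $v$ within $[0,\beta]$ therefore changes each of them by a bounded factor, and (i)--(iii) follow again. Item (iv) follows from $f^*(u)=\int_0^u\varphi$ and from (i) with $v=0$.
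\end{proof}

By {\bf E2} and lower semicontinuity, $f^*$ tends to $+\infty$ at each finite endpoint of $U^*$. Hence so does $|\varphi|$, and we extend $\varphi$ to such an endpoint by its infinite limit.

\begin{lemma}\label{l:end}
Let $u$ be of class $C^2$ near $x_0$, with values in the closure of $U^*$. If $|x-x_0|\,|\varphi(u(x))|$ is integrable near $x_0$, then $u(x_0)\in U^*$.
\end{lemma}
\begin{proof}
Suppose that $u(x_0)=\zeta=\sup U^*$. Then $u'(x_0)=0$, so $u(x_0+h)\ge\zeta-Ch^2$ for small $h$. But $\int_0^\varepsilon\varphi(\zeta-Ch^2)h\,dh=+\infty$, since $f^*$ tends to $+\infty$ at $\zeta$. The other endpoint is treated in the same way.
\end{proof}

The following duality result is of a standard kind; compare \cite{BLdual}. We prove it under our hypotheses.

\begin{proposition}\label{p:dual}
There is exactly one $p_n\in\cT_n$ with values in $U^*$ such that
\begin{equation}
\sigma_n:=(\varphi(p_n)-\rho)w\quad\text{is orthogonal to }\cT_n.
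\end{equation}
The unique solution of \eqref{e:primal} is $\rho_n=\varphi(p_n)$. For fixed $n$, it depends continuously on $\rho$ in the uniform norm.
\end{proposition}
\begin{proof}
Set $\Phi(p):=\int_\TT(f^*(p)-p\rho)w$ on $\cT_n$. By \eqref{e:data}, $f^*(u)-u\rho\ge c|u|-C$. Thus $\Phi$ is proper, convex, lower semicontinuous and coercive. Let $p$ be a minimizer; its values lie in the closure of $U^*$. The function $\lambda\mapsto\Phi(\lambda p)$ is nonincreasing on $[0,1]$, so $\int_\TT p\varphi(\lambda p)w\le\int_\TT p\rho w$ for $0<\lambda<1$. By monotone convergence, $p\varphi(p)w$ is integrable. Lemma~\ref{l:end} now shows that $p$ takes its values in $U^*$. Hence $\Phi$ is differentiable at $p$, and $\nabla\Phi(p)=0$ is the required orthogonality.

For any $p$ with this orthogonality, we integrate $f(h)\ge f(\varphi(p))+p(h-\varphi(p))$ and see that $\varphi(p)$ solves \eqref{e:primal}. The solution is unique by strict convexity. It is continuous and its weighted mean lies in $U$, so it takes values in $U$ on some interval. There $p=f'(\rho_n)$, and this determines $p$. Finally, a uniformly small change of $\rho$ adds a small linear functional to $\Phi$. Since $\Phi$ is convex and coercive with a unique minimizer, the minimizer moves continuously.
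\end{proof}

\begin{proposition}\label{p:mean}
We have $\int_\TT(p_n\varphi(p_n)+|p_n|)w\le C$ and $\int_\TT|p_n\sigma_n|\to0$.
\end{proposition}
\begin{proof}
The first claim follows from $\int_\TT p_n\sigma_n=0$ and Lemma~\ref{l:pt}(iii),(iv). Let $v_n\in\cT_n$ be the Fej\'er means of $g$. They take values in $[0,\beta]$ and converge to $g$ in $L^1$. Set $e_n:=(p_n-g)(\rho_n-\rho)$. Since $\int_\TT(p_n-v_n)\sigma_n=0$, Lemma~\ref{l:pt}(ii) gives $\int_\TT e_nw\to0$. Then $\sigma_n\to0$ in $L^1$ by Lemma~\ref{l:pt}(i), and $p_n\sigma_n=e_nw+g\sigma_n$.
\end{proof}

We now introduce the limiting object. For $a,b\in U$, let $\rho_{a,b}$ equal $a$ on $\left]-\infty,0\right[$ and $b$ on $\left[0,+\infty\right[$.

\begin{definition}[Profile]\label{d:prof}
A \emph{profile} for $(a,b)$ is a function $G=\varphi\circ P$, where $P\colon\RR\to U^*$ is continuous and
\begin{enumerate}
\item $P-f'\circ\rho_{a,b}\in L^2(\RR)$, and the spectrum of $P$ lies in $[-1,1]$;
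\item $r:=G-\rho_{a,b}\in L^2(\RR)$, and $\hat r=0$ almost everywhere on $[-1,1]$.
\end{enumerate}
\end{definition}

Existence will come from Theorem~\ref{t:main}. The other properties follow from the definition. Item (iii) below is a simple case of the oscillation theory of functions with a spectral gap, which goes back to Logan; see \cite{EN}.

\begin{proposition}\label{p:prof}
There is at most one profile $G=G_{a,b}$ for $(a,b)$, and it has these properties:
\begin{enumerate}
\item $G(-\infty)=a$ and $G(+\infty)=b$. If $a=b$, then $G$ is constant.
\item $G(0)=M_f(a,b)$.
\item If $a\ne b$, then for every $X>0$ the function $G-\rho_{a,b}$ takes both signs on $\left]X,+\infty\right[$ and on $\left]-\infty,-X\right[$.
\end{enumerate}
\end{proposition}
\begin{proof}
For two profiles, Plancherel's theorem gives $\int_\RR(P_1-P_2)(\varphi(P_1)-\varphi(P_2))=0$. Hence $\varphi(P_1)=\varphi(P_2)$.

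(i): Set $g_0:=f'\circ\rho_{a,b}$. Since $P=\psi*P$,
\begin{equation}\label{e:rep}
P-g_0=\psi*(P-g_0)+(\psi*g_0-g_0).
\end{equation}
Thus $P-g_0$ tends to $0$ at $\pm\infty$. If $a=b$, then the constant $a$ is a profile.

(ii): We have $P'=\psi'*(P-g_0)+(f'(b)-f'(a))\psi\in L^2$, and $P'$ has spectrum in $[-1,1]$. Therefore
\[
0=\int_\RR P'r=\big[f^*(P)-aP\big]_{-\infty}^0+\big[f^*(P)-bP\big]_0^{+\infty}=(b-a)P(0)+f(a)-f(b),
\]
where we used $f^*(f'(\xi))-\xi f'(\xi)=-f(\xi)$.

(iii): Suppose not. After a translation, and possibly a reflection and a change of sign, $r\ge0$ on $\left]0,+\infty\right[$. Set
\[
L_+(\zeta):=\int_0^{\infty}r(s)e^{-\zeta s}ds\quad(\Re\zeta>0),\qquad L_-(\zeta):=-\int_{-\infty}^0r(s)e^{-\zeta s}ds\quad(\Re\zeta<0).
\]
Their $L^2$ boundary values on the imaginary axis differ by $\hat r$, so they agree between $-i$ and $i$. By Morera's theorem, $L_+$ and $L_-$ define one function that is holomorphic near the whole real axis. By Fact~\ref{f:cl}(iv), the integral defining $L_+$ converges for all $\zeta$. It then equals $L_-$ in the left half-plane, and so $\hat r=0$. This is impossible because $r$ has a jump.
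\end{proof}

\section{Asymptotic behaviour at a point}\label{s:asym}

For $z=x+iy$ with $y>0$, we write
\[
\av{h}(z):=\int_\RR K_y(x-u)h(u)\,du,\qquad K_y(u):=\frac{y}{\pi(u^2+y^2)}.
\]
The Poisson kernel satisfies $|K_y^{(k)}|\le Cy^{-k}K_y$ for $k\le2$. For $y\le y'$ it also satisfies
\begin{equation}\label{e:ker}
\frac{y}{y'}\le\frac{K_{y'}}{K_y}\le\frac{y'}{y}\qquad\text{and}\qquad|K_y(u-h)-K_y(u)|\le\Big(\frac{|h|}{y}+\frac{h^2}{y^2}\Big)K_y(u).
\end{equation}

Fix $t$ with $w(t)>0$, and an interval $I:=[t-2\eta,t+2\eta]$, with $0<\eta<1$, on which $w>0$. Let $d$ be the one of the entire functions $1$, $\sin$, $-\sin$ that equals $w$ on $I$. Then $|d|=w$ on $\RR$. Constants may now depend on $I$.

We begin with a statement that does not involve the entropy. It starts from the observation behind Bedrosian's product theorem \cite{Bed}: multiplying by a function of lower frequency preserves analyticity.

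\begin{lemma}\label{l:lin}
Let $p\in\cT_n$, and let $\sigma$ be a bounded real periodic function orthogonal to $\cT_n$, with Fourier coefficients $c_k$. Set
\[
Q(z):=e^{inz}p(z),\qquad R(z):=\sum_{k>n}c_ke^{i(k-n)z},\qquad F:=2QR,\qquad W:=|p|+|p'|/n.
\]
Then $\Re F=\av{p\sigma}$, $\Re(dF)=\av{dp\sigma}$, and
\begin{equation}\label{e:key}
n\,\partial_y\av{dp\sigma}=2\Re(dQ'R)'-\partial_x\av{dp'\sigma}.
\end{equation}
Moreover, for $x\in I$, $1/n\le y\le1$ and $k\le2$, with $C$ independent of $p$ and $\sigma$:
\begin{enumerate}
\item $|Q^{(k)}(z)|\le Cy^{-k}\av{|p|w}(z)$ and $|R^{(k)}(z)|\le Cy^{-k}\av{|\sigma|}(z)$.
\item $|\av{\sigma}(z)|\le C(ny)^{-1}\av{|\sigma|}(z)$.
\item $W(x)\le C\av{|p|w}(x+i/n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $\sigma_+(z):=e^{inz}R(z)$, so that $\sigma=2\Re\sigma_+$ on $\RR$. If $u\in\cT_{n+1}$, then $u\sigma_+$ has only nonnegative frequencies. It is therefore the Poisson integral of its boundary values, and $2\Re(u\sigma_+)=\av{u\sigma}$. The choices $u=p$ and $u=dp$ give the first two formulas. Since $e^{inz}p'=Q'-inQ$, the choice $u=dp'$ gives
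\[
\av{dp'\sigma}=2\Re(dQ'R)+n\Im(dF).
\]
Differentiate in $x$ and use $\partial_x\Im(dF)=-\partial_y\Re(dF)$ to obtain \eqref{e:key}.

(i): Let $D:=1$ if $w=1$, and $D(z):=e^{iz}\sin z$ otherwise. Then $QD=\av{QD}$, and $|QD|=|p|w$ on $\RR$. Hence the stated bound holds for $QD$. It passes to $Q$ because $1/D$ and its derivatives are bounded on $I+i[0,1]$. Next, choose a Schwartz function $\kappa$ with $\hat\kappa(\xi)=e^{-\xi}$ for $\xi\ge0$ and $\hat\kappa(\xi)=0$ for $\xi\le-1$. The function $e^{-in\cdot}\sigma$ has no frequencies in $[-2n,0]$. So for $ny\ge1$, its convolution with $\kappa(\cdot/y)/y$ is $R(\cdot+iy)$, and the bound on $R^{(k)}$ follows.

(ii): Since $\psi_{2/n}*\sigma=0$, we have $\av\sigma=(K_y-K_y*\psi_{2/n})*\sigma$. Now use \eqref{e:ker}.

(iii): We have $pd=\psi_{1/(2n)}*(pd)$. This bounds $|pd|+|(pd)'|/n$ by the right-hand side, and $d\ge c$ on $I$.
\end{proof}

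For the rest of this section we take $p=p_n$ and $\sigma=\sigma_n$, and we set
\begin{equation}
E:=1+\av{p\varphi(p)w}.
\end{equation}
Lemma~\ref{l:pt} and Proposition~\ref{p:mean} give, in the whole upper half-plane,
\begin{equation}\label{e:E}
\av{|p|w}+\av{|\varphi(p)|w}\le CE,\qquad\Re F\ge cE-C,\qquad E\le C(1+1/y).
\end{equation}
Fix $Y_0\ge1$ so large that the factor $C(ny)^{-1}$ in Lemma~\ref{l:lin}(ii) is at most $1/2$ when $y\ge y_0:=Y_0/n$. We only consider large $n$. Fix also a periodic Lipschitz function $\chi$ with values in $[0,1]$ that equals $1$ on $[t-\eta,t+\eta]$ and vanishes outside $I+2\pi\mathbb Z$.

The next lemma makes growth conditions on $f$ unnecessary. Its second part uses the classical device of taking powers of an analytic function with values in a sector; see \cite[Chapter~VII]{Zyg}.

\begin{lemma}\label{l:RH}\leavevmode
\begin{enumerate}
\item For $x\in I$ and $y_0\le y\le1$, we have $|F|\le CE$ and $|(dQ'R)'|\le Cy^{-2}E$.
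\item There is $q>1$, independent of $n$, such that $\av{(\chi W)^q}^{1/q}\le CE$ whenever $y\ge y_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): By the choice of $Y_0$, $|\av{\varphi(p)w}|\le\frac12\av{|\varphi(p)|w}+2B$. The positive and negative parts therefore satisfy $\av{\varphi(p)^\pm w}\ge\frac14\av{|\varphi(p)|w}-B$. By Fact~\ref{f:cl}(iii),
\[
E\ge\av{p^+w}\av{\varphi(p)^+w}+\av{p^-w}\av{\varphi(p)^-w}\ge\av{|p|w}\big(\tfrac14\av{|\varphi(p)|w}-B\big).
\]
With \eqref{e:E}, this yields $\av{|p|w}\av{|\sigma|}\le CE$. Now apply Lemma~\ref{l:lin}(i).

(ii): Since $\Re F=\av{p\sigma}$ and $F(i\infty)=0$,
\[
F(z)=\frac{i}{2\pi}\int_\TT\cot\Big(\frac{z-u}{2}\Big)p(u)\sigma(u)\,du.
\]
Recall that $\int_\TT|p\sigma|\le C$. In particular, $|F|\le C$ for $y\ge1$. Define $F_\chi$ by the same formula with $\chi p\sigma$ in place of $p\sigma$. The function $(\chi(u)-\chi(x))\cot((z-u)/2)$ is bounded, so $|F_\chi(z)-\chi(x)F(z)|\le C$. By (i) and \eqref{e:E}, for a large constant $C_1$ the function $N:=F_\chi+C_1$ satisfies
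\[
c\big(1+\chi(x)E(z)\big)\le\Re N(z)\le|N(z)|\le C\big(1+\chi(x)E(z)\big)\qquad(y\ge y_0).
\]
Thus $|\arg N|\le\vartheta<\pi/2$, with $\vartheta$ independent of $n$. Choose $q>1$ with $q\vartheta<\pi/2$. Then $N^q$ is bounded and holomorphic for $y\ge y_0$, and $|N|^q\le C\Re N^q$. Lemma~\ref{l:lin}(iii) and \eqref{e:ker} give $\chi W\le C|N(\cdot+iy_0)|$. Hence, for $y\ge y_0$,
\[
\av{(\chi W)^q}(z)\le C\av{\Re N^q(\cdot+iy_0)}(z)=C\Re N^q(z+iy_0)\le CE(z+iy_0)^q\le CE(z)^q.\qedhere
\]
\end{proof}

We measure the roughness of $\rho$ at scale $1/n$ by
\[
o_n(x):=\frac n2\int_{-1/n}^{1/n}|\rho(x+h)-\rho(x)|\,dh\le B.
\]

\begin{proposition}[Almost conservation law]\label{p:cons}
Let $|x-t|\le\eta/2$ and set $H(y):=\av{dp\sigma}(x+iy)$. For $y_0\le y\le1$,
\begin{equation}\label{e:cons}
|H'(y)|\le C\Big(\frac{E(x+iy)}{ny^2}+\frac{\av{\chi Wo_n}(x+iy)}{y}+1\Big).
\end{equation}
\end{proposition}
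\begin{proof}
Let $\bar\rho$ be a standard mollification of $\rho$ of radius $1/n$. Then $|\rho-\bar\rho|+|\bar\rho'|/n\le Co_n$. The function $v:=dw$ is of class $C^1$, with $|v|=d^2\le w$ and $|v'|\le2w$. Set $h:=f^*(p)-p\bar\rho$. The chain rule gives
\[
dp'\sigma=(hv)'-hv'+\big(p\bar\rho'+p'(\bar\rho-\rho)\big)v.
\]
By Lemma~\ref{l:pt}(iv), $\av{|h|w}\le CE$. Therefore
\[
|\partial_x\av{dp'\sigma}|\le Cy^{-2}E+Cny^{-1}\av{Wo_nd^2}.
\]
We have $|p'|d^2\le|(pd^2)'|+2|p|w$, so $\int_\TT Wd^2\le C$ by Fact~\ref{f:cl}(i) and Proposition~\ref{p:mean}. Since $1-\chi$ vanishes within distance $\eta/2$ of $x$, it follows that $\av{(1-\chi)Wo_nd^2}(x+iy)\le Cy$. Insert these bounds and Lemma~\ref{l:RH}(i) into \eqref{e:key}.
\end{proof}

The following criterion plays the part of Lebesgue's convergence test. In it, $n$ may run through any infinite set of positive integers.

\begin{proposition}\label{p:test}
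Let $a,b\in U$ and $t_n\to t$, and suppose that $\rho(t_n+s/n)\to\rho_{a,b}(s)$ for every $s\ne0$. Suppose also that, for every $\nu\in\left]1,+\infty\right[$,
\begin{equation}\label{e:test}
\lim_{Y\to\infty}\ \limsup_{n\to\infty}\int_{Y/n}^{1/Y}m_n(y)\,\frac{dy}{y}=0,\qquad\text{where }m_n(y):=\av{o_n^\nu}(t_n+iy)^{1/\nu}.
\end{equation}
Then $G_{a,b}$ exists, and $\rho_n(t_n+s/n)\to G_{a,b}(s)$ locally uniformly in $s$.
\end{proposition}
\begin{proof}
Take $\nu:=q/(q-1)$, and let $H$ be as in Proposition~\ref{p:cons} with $x=t_n$. H\"older's inequality and Lemma~\ref{l:RH}(ii) give $\av{\chi Wo_n}\le CEm_n$ at $t_n+iy$ for $y\ge y_0$.

\emph{Step 1: $E$ is bounded on all scales.}
Since $H=\Re(dF)$, $d(t_n)\ge c$ and $|d(t_n+iy)-d(t_n)|\le Cy$, we have $H\ge cE-C-CyE$ on $[y_0,1]$. Hence there are constants $y_1\in\left]0,1\right]$ and $C_2$ such that $Z:=H+C_2\ge cE$ on $[y_0,y_1]$. On this interval, \eqref{e:cons} gives
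\[
|(\ln Z)'|\le C\Big(\frac1{ny^2}+\frac{m_n(y)}{y}+1\Big).
\]
By \eqref{e:test} and $m_n\le B$, the integral of the right-hand side is bounded independently of $n$. Also $Z(y_1)\le C$. Thus $E\le C$ on $[y_0,y_1]$. With \eqref{e:ker} and \eqref{e:E}, we obtain
\begin{equation}\label{e:bdd}
E(t_n+iy)\le C\quad\text{for all }y\ge1/n.
\end{equation}
Lemma~\ref{l:lin}(iii) and \eqref{e:ker} then give
\begin{equation}\label{e:W}
W(t_n+s/n)\le C(1+s^2)\quad\text{for }|s|\le\eta n.
\end{equation}

\emph{Step 2: $H$ is small.}
Let $Y_0\le Y<Y'$. Integrating \eqref{e:cons} from $Y/n$ to $1/Y'$ gives
\[
|H(Y/n)|\le|H(1/Y')|+\frac CY+\frac C{Y'}+C\int_{Y/n}^{Y'/n}\av{\chi Wo_n}\frac{dy}y+C\int_{Y'/n}^{1/Y'}m_n\frac{dy}y .
\]
As $n\to\infty$, $H(1/Y')\to0$ by Proposition~\ref{p:mean}. In the average $\av{\chi Wo_n}$, the points within $1/n$ of $t_n$ contribute at most $C/(ny)$, by \eqref{e:W}. Their share of the first integral is thus at most $C/Y$. The share of the other points tends to $0$. Indeed, $o_n(t_n+s/n)\to0$ for $|s|>1$, and we may use H\"older's inequality, Lemma~\ref{l:RH}(ii), \eqref{e:bdd} and bounded convergence. Letting $n\to\infty$ and then $Y'\to\infty$, we find
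\begin{equation}\label{e:small}
\limsup_{n\to\infty}|H(Y/n)|\le C/Y\quad\text{for all }Y\ge Y_0,
\end{equation}
with $C$ independent of $Y$.

\emph{Step 3: passage to the limit.}
By \eqref{e:W}, every subsequence of $p_n(t_n+\cdot/n)$ has a further subsequence that converges locally uniformly to a function $P$ of polynomial growth. We work along such a subsequence. By \eqref{e:E} and \eqref{e:bdd},
\begin{equation}\label{e:tail}
\int_\RR K_Y(s)\,\big(|p_n|w+|\sigma_n|\big)(t_n+s/n)\,ds\le C\quad\text{for all }Y\ge1.
\end{equation}
The case $Y=1$ controls the tails of integrals against Schwartz functions. Hence $(p_nd)(t_n+\cdot/n)\to w(t)P$ as tempered distributions. It follows that $P$ has spectrum in $[-1,1]$; in particular, $P$ is smooth.

By Fatou's lemma, $r:=\varphi(P)-\rho_{a,b}$ satisfies $\int_\RR K_Y|r|\le C$ for all $Y\ge1$. Lemma~\ref{l:end} shows that $P$ takes its values in $U^*$. Consequently, $\rho_n(t_n+\cdot/n)\to\varphi(P)$ locally uniformly. Using \eqref{e:tail} again, $\sigma_n(t_n+\cdot/n)\to w(t)r$ as tempered distributions. Therefore $\hat r$ vanishes on $\left]-1,1\right[$.

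\emph{Step 4: the limit is the profile.}
On $I+2\pi\mathbb Z$ we have $dp\sigma\ge-C$, by Lemma~\ref{l:pt}(iii). The rest of $\RR$ contributes $O(Y/n)$ to $H(Y/n)$. Thus Fatou's lemma and \eqref{e:small} yield $\int_\RR K_YPr\le C/Y$.

Set $g_0:=f'\circ\rho_{a,b}$ and $k:=K_Yg_0$. Since $g_0(s-h)=g_0(s)$ for $|h|<|s|$, \eqref{e:ker} gives
\[
|k-\psi_2*k|(s)\le CK_Y(s)\Big(\frac1Y+\frac1{1+s^2}\Big)\le\frac CY\big(K_Y(s)+K_1(s)\big).
\]
As $\psi_2*r=0$, it follows that $|\int_\RR kr|=|\int_\RR(k-\psi_2*k)r|\le C/Y$. Hence $\int_\RR YK_Y(P-g_0)r\le C$. The integrand is nonnegative, and $YK_Y\uparrow1/\pi$ as $Y\uparrow\infty$. Therefore
\[
\int_\RR(P-g_0)\big(\varphi(P)-\varphi(g_0)\big)<+\infty.
\]
By Lemma~\ref{l:pt}(i), $P-g_0\in L^1+L^2$. The identity \eqref{e:rep} then shows that $P-g_0$ lies in $L^2$ and tends to $0$ at $\pm\infty$. By {\bf E1}, $r\in L^2$ as well. So $\varphi(P)$ is a profile. It is unique by Proposition~\ref{p:prof}, and therefore the whole sequence converges.
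\end{proof}

Recall from \cite{Wat72} that the \emph{harmonic variation} of $\rho$ on an interval is the supremum of $\sum_k|\rho(b_k)-\rho(a_k)|/k$ over finite sequences of nonoverlapping subintervals $[a_k,b_k]$. It is finite for functions of bounded variation, and functions of finite harmonic variation have one-sided limits. We say that a modulus of continuity $\omega$ satisfies the \emph{Dini--Lipschitz condition} if $\omega(h)\ln(1/h)\to0$ as $h\downarrow0$.

\begin{theorem}\label{t:main}
Let $w(t)>0$, and suppose that one of the following conditions holds for some $\delta>0$:
\begin{itemize}[nosep]
\item[\rm(a)] $\rho$ has finite harmonic variation on $\left]t-\delta,t+\delta\right[$.
\item[\rm(b)] $\rho$ satisfies the Dini--Lipschitz condition on $\left]t-\delta,t\right[$ and on $\left]t,t+\delta\right[$.
\item[\rm(c)] The limits $\rho(t\pm)$ exist and $|\rho(t\pm h)-\rho(t\pm)|\le\omega(h)$ for $0<h<\delta$, where $\omega$ is nondecreasing and $\int_0^\delta\omega(h)\,dh/h<+\infty$.
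\end{itemize}
Set $a:=\rho(t-)$ and $b:=\rho(t+)$. Then $G_{a,b}$ exists, and:
\begin{enumerate}
\item $\rho_n(t+s/n)\to G_{a,b}(s)$ locally uniformly in $s$. In particular, $\rho_n(t)\to M_f(a,b)$.
\item Under {\rm(a)} or {\rm(b)}, $\rho_n(t_n)-G_{a,b}(n(t_n-t))\to0$ for every sequence $t_n\to t$.
\item If $a\neq b$, then
\[
\limsup_{n\to\infty,\ x\to t}\rho_n(x)\ge\sup G_{a,b}>\max\{a,b\},\qquad\liminf_{n\to\infty,\ x\to t}\rho_n(x)\le\inf G_{a,b}<\min\{a,b\}.
\]
Under {\rm(a)} or {\rm(b)}, the two weak inequalities are equalities.
\end{enumerate}
\end{theorem}
\begin{proof}
We verify \eqref{e:test} for every $t_n\to t$ under (a) or (b), and for $t_n=t$ under (c). Let $\mu$ be the probability measure $K_y(t_n-x)\,dx$, and set $N:=ny\ge1$. If $o_n\le\lambda$ outside a set of $\mu$-measure $\varepsilon$, then $m_n(y)\le\lambda+B\varepsilon^{1/\nu}$. For large $n$, the set
\[
S:=\{x:|x-t|\le3/n\ \text{ or }\ |x-t|\ge\delta/2\}
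\]
has $\mu(S)\le C/N+Cy/\delta$. Positive powers of $1/N$ and of $y$ contribute nothing to the double limit in \eqref{e:test}, so we may discard $S$.

Under (b), we have $o_n\le\omega(1/n)$ off $S$, where $\omega(1/n)\ln n\to0$. This gives \eqref{e:test}.

Under (c), we also discard $\{x:|x-t|>\sqrt y\}$, which has measure at most $C\sqrt y$. Elsewhere $o_n\le2\omega(2\sqrt y)$, and $\omega(2\sqrt y)/y$ is integrable near $0$. This gives \eqref{e:test}.

Under (a), let $V(\delta)$ be the sum of the harmonic variations on $\left]t-\delta,t\right[$ and $\left]t,t+\delta\right[$. As Waterman observed, $V(\delta)\to0$ when $\delta\downarrow0$. Indeed, suppose that the variation on one side stays above $2\varepsilon>0$. The oscillation on that side tends to $0$. Hence for every $j$ there are finitely many nonoverlapping intervals, arbitrarily close to $t$ and not containing it, with $\sum_{k>j}|\rho(b_k)-\rho(a_k)|/k>\varepsilon$. Concatenating such blocks contradicts (a).

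Now divide $\RR$ into intervals of length $1/n$. Consider those whose concentric triples lie in $\left]t-\delta,t\right[$ or $\left]t,t+\delta\right[$; for large $n$ they cover the complement of $S$. On each of them, $o_n$ is at most the oscillation of $\rho$ on the triple. List these oscillations as $\lambda_1\ge\lambda_2\ge\cdots$, followed by zeros. On each side of $t$ the triples split into three nonoverlapping families, so $\sum_k\lambda_k/k\le3V(\delta)$. Discard the first $\lceil\sqrt N\rceil$ intervals, which have total measure at most $C/\sqrt N$. Elsewhere $o_n\le\lambda_{\lceil\sqrt N\rceil}$, and
\[
\int_1^\infty\lambda_{\lceil\sqrt N\rceil}\frac{dN}N\le4\sum_k\frac{\lambda_k}k\le12V(\delta).
\]
Since $\delta$ may be taken arbitrarily small, \eqref{e:test} follows.

(i): Apply Proposition~\ref{p:test} with $t_n=t$, and then Proposition~\ref{p:prof}(ii).

(ii): By passing to subsequences, we may assume that $n(t_n-t)$ converges in $[-\infty,+\infty]$. If the limit is finite, use (i). If it is $+\infty$, then $\rho(t_n+s/n)\to b$ for every $s$. Propositions~\ref{p:test} and~\ref{p:prof}(i) then give $\rho_n(t_n)\to b=G_{a,b}(+\infty)$. The limit $-\infty$ is treated in the same way.

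(iii): This follows from (i), (ii) and Proposition~\ref{p:prof}(iii).
\end{proof}

Applying the theorem to two-valued step functions shows that $G_{a,b}$ exists for all $a,b\in U$.

\begin{corollary}\label{c:unif}
Let $\rho$ be continuous on an open interval on which $w>0$. Suppose that on this interval it has finite harmonic variation or satisfies the Dini--Lipschitz condition. Then $\rho_n\to\rho$ uniformly on compact subintervals.
\end{corollary}
\begin{proof}
By Theorem~\ref{t:main}(ii), $\rho_n(t_n)\to\rho(t)$ whenever $t_n\to t$ in the interval.
\end{proof}

\begin{corollary}[Algebraic moments]\label{c:alg}
Let $\varrho$ be a measurable function from $[-1,1]$ to a compact subinterval of $U$. Let $\varrho_n$ minimize $\int_{-1}^1f(h)$ subject to $\int_{-1}^1\xi^k(h-\varrho)\,d\xi=0$ for $0\le k\le n$. If $\varrho$ satisfies {\rm(a)}, {\rm(b)} or {\rm(c)} at $\xi\in\left]-1,1\right[$, then
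\[
\varrho_n\Big(\xi+\frac{s\sqrt{1-\xi^2}}{n}\Big)\to G_{\varrho(\xi-),\varrho(\xi+)}(s)\quad\text{locally uniformly in }s.
\]
\end{corollary}
\begin{proof}
Take $\rho:=\varrho\circ\cos$ and $w:=|\sin|$. By uniqueness, $p_n$ is even and hence a polynomial in the cosine. Thus $\rho_n=\varrho_n\circ\cos$. Conditions (a)--(c) are preserved by local diffeomorphisms. With $t:=\arccos\xi$, the argument above equals $\cos(t-s/n+O(n^{-2}))$. It remains to use Theorem~\ref{t:main}(i) and the identity $G_{b,a}(-s)=G_{a,b}(s)$.
\end{proof}

\section{Uniform convergence and divergence}\label{s:unif}

In this section, $w=1$. We first extend Lebesgue's inequality for Fourier sums.

\begin{theorem}\label{t:leb}
Suppose that $f$ is of class $C^3$ on $U$ and that $\rho$ satisfies the Dini--Lipschitz condition on $\RR$. Let $\varepsilon_n$ be the uniform distance from $f'\circ\rho$ to $\cT_n$. Then, for all large $n$,
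\[
\|\rho_n-\rho\|_\infty\le C\varepsilon_n\ln n.
\]
\end{theorem}
\begin{proof}
Let $v\in\cT_n$ be the best uniform approximation of $g=f'\circ\rho$, and let $\omega$ be the modulus of continuity of $g$. By Corollary~\ref{c:unif}, for large $n$ the functions $p_n$, $v$ and $g$ take values in a fixed compact subinterval of $f'(U)$. There $\varphi$ is of class $C^2$ and $\varphi'\ge c$. Set $u:=p_n-v$, $M:=\|u\|_\infty$ and $\sigma:=\sigma_n$. Then
\[
u\sigma\ge cu^2-C\varepsilon_n^2\qquad\text{and}\qquad|\sigma|\le C(|u|+\varepsilon_n).
\]
Since $\int_\TT u\sigma=0$, we get $\int_\TT u^2\le C\varepsilon_n^2$. Fix $x$. For a large constant $C_3$, the function $Z(y):=\av{u\sigma}(x+iy)+C_3\varepsilon_n^2$ is comparable to $\av{u^2}(x+iy)+\varepsilon_n^2$. In particular, $Z(1)\le C\varepsilon_n^2$.

Set $\Delta:=f^*(v+u)-f^*(v)-\varphi(v)u$, so that $|\Delta|\le Cu^2$. Then
\[
u'\sigma=\Delta'-v'\big(\varphi(v+u)-\varphi(v)-\varphi'(v)u\big)+u'\big(\varphi(v)-\rho\big).
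\]
By Fact~\ref{f:cl}(i),(ii), the last two terms are bounded by $Cn\theta$, where $\theta:=\omega(1/n)M^2+\varepsilon_nM$. Apply Lemma~\ref{l:lin} to $u$ and $\sigma$ with $d=1$; its constants do not depend on $x$ in this case. Since $\av{|u|}\av{|\sigma|}\le CZ$, we obtain
\[
|Z'(y)|\le\frac{CZ(y)}{ny^2}+\frac{C\theta}{y}\qquad(1/n\le y\le1).
\]
Gronwall's inequality gives $Z(1/n)\le C(\varepsilon_n^2+\theta\ln n)$. By Lemma~\ref{l:lin}(iii), $u(x)^2\le CZ(1/n)$. Therefore
\[
M^2\le C\big(\varepsilon_n^2+M^2\omega(1/n)\ln n+M\varepsilon_n\ln n\big).
\]
As $\omega(1/n)\ln n\to0$, we conclude that $M\le C\varepsilon_n\ln n$. Finally, $|\rho_n-\rho|=|\sigma|\le C(M+\varepsilon_n)$.
\end{proof}

To show that no entropy does better than the Dini--Lipschitz condition, we prescribe the dual solution and then construct data for it.

\begin{lemma}\label{l:bump}
Let $J\subseteq U$ be a compact interval. There are $c,C>0$ with the following property. For every trigonometric polynomial $\rho$ with values in $J$ and all sufficiently large $n$, there is $h\in\cT_{2n}$ such that
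\[
\|h\|_\infty\le C/\ln n\qquad\text{and}\qquad(\rho+h)_n(0)\ge\rho(0)+c.
\]
\end{lemma}
\begin{proof}
Write $u\simeq v$ if $\|u-v\|_\infty\le C/\ln n$ for all large $n$. Here the threshold for $n$ may depend on $\rho$, but $C$ may not. Let $m$ be the continuous even periodic function that equals $1$ on $[0,n^{-3/4}]$, vanishes on $[n^{-1/4},\pi]$, and is affine in $\ln x$ in between. Then $|m'(x)|\le2/(|x|\ln n)$ on $[-\pi,\pi]$, and $m$ has Lipschitz constant $O(n^{3/4})$.

Let $\Theta\colon[0,1]\to\RR$ have $\Theta(0)=0$ and a Lipschitz constant independent of $\rho$, and set $k:=\Theta\circ m$. We claim that there are trigonometric polynomials $u_1\in\cT_n$ and $u_2\perp\cT_n$ with
\begin{equation}\label{e:both}
k(x)\cos nx\simeq u_1(x)\simeq u_2(x).
\end{equation}
Since $k$ is even, integration by parts shows that its conjugate function satisfies, for $0<x<\pi$,
\[
|\tilde k(x)|\le\frac1\pi\int_0^\pi|k'(s)|\,\Big|\ln\Big|\frac{\tan(x/2)-\tan(s/2)}{\tan(x/2)+\tan(s/2)}\Big|\Big|\,ds\le\frac C{\ln n}\int_0^\infty\Big|\ln\Big|\frac{1-\tau}{1+\tau}\Big|\Big|\frac{d\tau}\tau .
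\]
Here $\tau=\tan(s/2)/\tan(x/2)$, so that $ds/s\le d\tau/\tau$. Hence $\tilde k\simeq0$. Let $k_1\in\cT_{n-1}$ be the Fej\'er mean of $k$ with its constant term removed. Then $k_1-k=O(n^{-1/4}\ln n)$ and $\tilde k_1\simeq0$. The functions $u_1:=\Re((k_1-i\tilde k_1)e^{in\cdot})$ and $u_2:=\Re((k_1+i\tilde k_1)e^{in\cdot})$ satisfy \eqref{e:both}.

Choose $\delta>0$ with $f'(J)+[-3\delta,3\delta]\subseteq f'(U)$, and set $g:=f'\circ\rho$. For $\mu\in[0,1]$, let $\lambda(\mu)\in[-\delta\mu,\delta\mu]$ be the number for which
\[
\Psi(\mu,\theta):=\varphi\big(g(0)+\lambda(\mu)+\delta\mu\cos\theta\big)-\rho(0)
\]
has mean zero in $\theta$. By the strict monotonicity of $\varphi$ on $f'(U)$, $\lambda$ is $\delta$-Lipschitz. We have $\Psi(0,\cdot)=0$. Moreover, $\Psi(1,0)$ is the mean of $\Psi(1,0)-\Psi(1,\theta)\ge c\delta(1-\cos\theta)$, so $\Psi(1,0)\ge c\delta$. Write
\[
\Psi(\mu,\theta)=\Theta(\mu)\cos\theta+\Psi_2(\mu,\theta),
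\]
where $\Psi_2(\mu,\cdot)\perp\cT_1$. Both $\Theta$ and $\Psi_2$ are Lipschitz in $\mu$, uniformly in $\rho$.

By \eqref{e:both}, and by Fej\'er approximation of the Lipschitz function $g+\lambda\circ m$, there is $p\in\cT_n$ with $p\simeq g+\lambda\circ m+\delta m\cos(n\,\cdot)$. On the support of $m$, the functions $g$ and $\rho$ differ from their values at $0$ by $O(n^{-1/4})$. Hence $\varphi(p)\simeq\rho+\Psi(m,n\,\cdot)$. Using \eqref{e:both} once more, we can write
\[
\varphi(p)-\rho=e+u_2+\Psi_2(m,n\,\cdot),\qquad e\simeq0,\quad u_2\perp\cT_n.
\]
Set $h:=\psi_{1/n}*\big(e+\Psi_2(m,n\,\cdot)\big)\in\cT_{2n}$. For fixed $\mu$ we have $\psi_{1/n}*\Psi_2(\mu,n\,\cdot)=0$. Freezing $\mu=m(x)$ thus gives $\psi_{1/n}*\Psi_2(m,n\,\cdot)=O(n^{-1/4})$, and so $h\simeq0$. Finally, $\varphi(p)-\rho-h\perp\cT_n$. By Proposition~\ref{p:dual}, $(\rho+h)_n=\varphi(p)$, and its value at $0$ is $\rho(0)+\Psi(1,0)+O(1/\ln n)$.
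\end{proof}

\begin{theorem}\label{t:sharp}
Let $\omega\ge0$ be nondecreasing and subadditive, with $\omega(0+)=0$. Let $\mathcal C_\omega$ be the class of functions $\rho$ that satisfy \eqref{e:data} and have modulus of continuity $O(\omega)$. For every entropy $f$, these statements are equivalent:
\begin{enumerate}
\item $\omega$ satisfies the Dini--Lipschitz condition.
\item $\rho_n\to\rho$ uniformly for every $\rho\in\mathcal C_\omega$.
\item The sequence $(\rho_n(0))$ converges for every $\rho\in\mathcal C_\omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
Corollary~\ref{c:unif} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Suppose that (i) fails. Then $\omega(1/n)\ge c/\ln n$ for all $n$ in some infinite set $\mathcal I$.

Fix a nondegenerate compact interval $J\subseteq U$, and let $\rho^{(0)}$ be the constant equal to its midpoint. Given the trigonometric polynomial $\rho^{(k-1)}$, use Corollary~\ref{c:unif} to choose $l_k\ge k$ with $|\rho^{(k-1)}_{l_k}(0)-\rho^{(k-1)}(0)|\le1/k$. Then choose a large $n_k\in\mathcal I$, take $h_k$ from Lemma~\ref{l:bump}, and set $\rho^{(k)}:=\rho^{(k-1)}+h_k$. We let $n_k$ grow so fast that the following three requirements are met.
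\begin{itemize}[nosep]
\item Both $\ln n_k$ and $n_k/\ln n_k$ at least double at each step.
\item All $\rho^{(k)}$, and hence their uniform limit $\rho$, take values in $J$.
\item $|\rho_{l_k}(0)-\rho^{(k-1)}_{l_k}(0)|\le1/k$ and $|\rho_{n_k}(0)-\rho^{(k)}_{n_k}(0)|\le1/k$.
\end{itemize}
The last requirement can be met because of the continuity in Proposition~\ref{p:dual}. Then $\rho_{l_k}(0)\to\rho(0)$, whereas $\liminf_k\rho_{n_k}(0)\ge\rho(0)+c$. By Fact~\ref{f:cl}(i) and the first requirement, for $s>0$,
\[
|\rho(x+s)-\rho(x)|\le C\sum_k\frac{\min\{1,n_ks\}}{\ln n_k}\le C\sup_k\ \min\{1,n_ks\}\,\omega(1/n_k)\le C\omega(s),
\]
where the last step uses subadditivity. Thus $\rho\in\mathcal C_\omega$, and (iii) fails.
\end{proof}

\section{Examples and the size of the overshoot}\label{s:ex}

\begin{example}
Conditions {\bf E1} and {\bf E2} are satisfied in each case below. Let $a,b\in U$ be distinct.
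\begin{enumerate}
\item \emph{Energy:} If $f(\xi)=\xi^2/2$, then $M_f(a,b)=(a+b)/2$ and
\[
G_{a,b}=\frac{a+b}2+(b-a)S,\qquad\text{where }S(s):=\frac1\pi\int_0^s\frac{\sin u}u\,du.
\]
The overshoot is the fraction $\gamma_0:=S(\pi)-\frac12\approx0.0895$ of the jump.
\item \emph{Boltzmann--Shannon entropy:} If $f(\xi)=\xi\ln\xi-\xi$, then the maximum entropy estimates converge at a jump to the identric mean
\[
M_f(a,b)=\frac1e\Big(\frac{b^b}{a^a}\Big)^{1/(b-a)}.
\]
\item \emph{Fermi--Dirac entropy:} If $f(\xi)=\xi\ln\xi+(1-\xi)\ln(1-\xi)$, then $M_f(a,b)=m_1/(m_1+m_2)$. Here $m_1$ is the identric mean of $a$ and $b$, and $m_2$ is that of $1-a$ and $1-b$.
\item \emph{Burg entropy:} If $f(\xi)=-\ln\xi$, then $M_f(a,b)=(b-a)/(\ln b-\ln a)$. This is the logarithmic mean found for Christoffel functions in \cite{FMS} and \cite{NT}.
\item \emph{Bregman--Moreau envelope:} Let $f$ be the left Fermi--Dirac envelope of $|\cdot-\frac12|$ with parameter $\gamma>0$, as computed in \cite[Example~4.1(iii)]{BDL}. Extend it continuously to $[0,1]$ and by $+\infty$ elsewhere. It is continuously differentiable and consists of three pieces with positive continuous second derivatives, and $U^*=\RR$. By Corollary~\ref{c:alg} and Proposition~\ref{p:prof}(iii), the reconstructions of a step function with levels in $\left]0,1\right[$ exhibit the Gibbs phenomenon for every $\gamma$.
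\end{enumerate}
\end{example}

Theorem~\ref{t:main} shows that the overshoot cannot be removed. We now show that a smooth entropy cannot even reduce its worst-case size. For $a<b$, set
\[
\Gamma_+(a,b):=\frac{\sup G_{a,b}-b}{b-a}\qquad\text{and}\qquad\Gamma_-(a,b):=\frac{a-\inf G_{a,b}}{b-a}.
\]

\begin{theorem}\label{t:gibbs}
Suppose that $f$ is of class $C^3$ on $U$, and let $m\in U$. As $\varepsilon\downarrow0$,
\[
\Gamma_\pm\big(m-\tfrac\varepsilon2,m+\tfrac\varepsilon2\big)=\gamma_0\mp\gamma_1\frac{f'''(m)}{f''(m)}\,\varepsilon+o(\varepsilon),\qquad\gamma_1:=\frac1{2\pi^2}\int_0^1\frac{\ln(1/\tau)}{1+\tau}\cos(\pi\tau)\,d\tau>0.
\]
Consequently, if $f$ is not quadratic on $U$, then $\max\{\Gamma_+(a,b),\Gamma_-(a,b)\}>\gamma_0$ for some $a<b$ in $U$.
\end{theorem}
\begin{proof}
Replacing $f$ by $D_f(\cdot+m,m)/f''(m)$ only shifts the values of the profiles. We may therefore assume that $\varphi(u)=u+N(u)$ near $0$, where $N$ is of class $C^2$, $N(0)=N'(0)=0$, and $\alpha:=N''(0)/2$ equals $-f'''(m)/(2f''(m))$ for the original $f$.

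Set $\Sigma:=\frac12\operatorname{sgn}$. Let $\mathcal A$ be the Banach space of functions $u=\lambda+\mu\Sigma+h$, with $h\in L^2\cap L^\infty$ and norm $|\lambda|+|\mu|+\|h\|_2+\|h\|_\infty$. Multiplication is continuous on $\mathcal A$. The projection $\Pi$ onto the frequencies in $[-1,1]$ is bounded on $\mathcal A$, with $\Pi1=1$ and $\Pi\Sigma=S$, and $u-\Pi u\in L^2$ for every $u\in\mathcal A$. The formula
\begin{equation}\label{e:nem}
N(u)=N(\lambda+\mu\Sigma)+h\int_0^1N'(\lambda+\mu\Sigma+\tau h)\,d\tau
\end{equation}
shows that $u\mapsto N(u)$ has Lipschitz constant $O(\varepsilon)$ on the ball of radius $2\varepsilon\|S\|$ about $0$. Hence the equation $P=\varepsilon S-\Pi N(P)$ has a solution $P=\varepsilon S+O(\varepsilon^2)$ in $\mathcal A$. It satisfies $\Pi P=P$ and $\Pi(\varphi(P)-\varepsilon\Sigma)=0$, so $G:=\varphi(P)$ is the profile for $(-\varepsilon/2,\varepsilon/2)$. Applying \eqref{e:nem} to $N(u)-\alpha u^2$ gives $N(P)=\alpha\varepsilon^2S^2+o(\varepsilon^2)$ in $\mathcal A$. Therefore, uniformly on $\RR$,
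\[
G=\varepsilon S+N(P)-\Pi N(P)=\varepsilon S+\alpha\varepsilon^2T+o(\varepsilon^2),\qquad T:=S^2-\Pi(S^2).
\]

The odd function $S$ attains its maximum only at $\pi$, and this maximum exceeds its limits at infinity. The function $T$ is bounded, continuous and even. It follows that $\Gamma_\pm=\gamma_0\pm\alpha\varepsilon T(\pi)+o(\varepsilon)$. For $1<\xi<2$,
\[
\widehat{S^2}(\xi)=-\frac1{2\pi}\int_{\xi-1}^1\frac{d\zeta}{\zeta(\xi-\zeta)}=-\frac1{\pi\xi}\ln\frac1{\xi-1}.
\]
Thus $T(\pi)=\frac1\pi\int_1^2\widehat{S^2}(\xi)\cos(\pi\xi)\,d\xi=2\gamma_1$. Finally, $\gamma_1>0$ because $\ln(1/\tau)/(1+\tau)$ is strictly decreasing and $\cos(\pi\tau)$ is odd about $\tau=\frac12$.
\end{proof}

In particular, at every sufficiently small jump about a given level, the Boltzmann--Shannon estimates overshoot the upper level by more than the Fourier sums do.

We end with three cases that our results do not cover. The first is that of data reaching the boundary of $U$, such as a density that vanishes on an interval; there Lemma~\ref{l:pt} is no longer available. The second is that of the endpoints in Corollary~\ref{c:alg}, where the weight vanishes. The third is that of several variables, where we know of no substitute for \eqref{e:key}.

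\end{document}
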